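# The Dynamics of Learning with Convex Losses: A Time-Uniform High-Dimensional Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao and Couillet showed that the test error of a linear classifier, trained by gradient flow with the square loss on an isotropic Gaussian mixture, has a deterministic high-dimensional limit at each fixed time. Later work covers other smooth losses, on bounded time intervals or under stability conditions that fail for separable data. We prove convergence uniformly over all training times, without regularization, for every dimension ratio and any well-conditioned common covariance. The loss may be any nonnegative, convex, classification-calibrated function satisfying a mild growth bound. It need not be smooth or strictly convex, and its right tail may decay in any way. The result includes separable data, the separability threshold and the interpolation threshold. At most one instant, at which the limiting weight vector vanishes, has to be avoided, and there is none for smooth losses with random initialization. The main new tool is a dimension-free bound on the length of the training trajectory.

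## 1. Introduction

A deterministic learning curve is most useful if it is valid for the whole of training. Stopping times are chosen from the data, and overfitting can be very slow. With the logistic loss on separable data, for example, the weights diverge and their direction converges only at a logarithmic rate (Soudry et al., 2018). For other convex losses the direction need not converge at all (Ji et al., 2020).

Liao and Couillet (2018) computed the limiting test error of least-squares gradient flow on a two-class isotropic Gaussian mixture, at a fixed time, as the dimension $p$ and the sample size $n$ grow proportionally. Much is now known for the square loss, including results for general covariances (Ali et al., 2019; Bodin and Macris, 2022; Cheng, 2026). These results rely on the linearity of the dynamics.

Other losses are treated by dynamical mean-field theory (DMFT), derived for Gaussian mixtures by Mignacco et al. (2020a). Rigorous versions hold for sufficiently regular updates on a bounded horizon (Celentano et al., 2021; Gerbelot et al., 2024; Panahi, 2026). The long-time results we know of need more:

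- Celentano et al. (2021) use a condition of strong-convexity type.
- Han (2025) works with a large ratio $n/p$.
- Bosch (2026), the closest work, proves fixed-horizon DMFT with rate $n^{-1/2}$. He also shows that the limits in $n$ and in time commute when $n\ge p$, under a local strong-convexity hypothesis.

None of these covers unregularized logistic regression on separable data in the proportional regime, where there is no minimizer.

In this article we remove both the bounded horizon and the stability hypothesis for convex classification losses. We describe the limit as a convex gradient flow in a Hilbert space, so that it also makes sense for nonsmooth losses. When the data can be fitted, we show that the length of the limiting trajectory is at most a constant times one plus the norm of its endpoint. A number of proximal steps independent of the training time then approximates the flow to any given relative accuracy. In the remaining cases, which include the critical ones, we show that the loss value alone determines the late-time performance.

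*Notations.* $Q(x)=\mathbb P(g>x)$ for a standard Gaussian $g$, and $d_W$ is the 2-Wasserstein distance. We write $L^2_n$ for $\mathbb R^n$ with inner product $\langle u,h\rangle=u^{\sf T}h/n$. Its elements are viewed as random variables on $\{1,\dots,n\}$, with average $\mathrm E[h]$ and empirical distribution $\operatorname{law}(h)$. Scalar functions act entrywise, and $\ell'_+$ is the right derivative of $\ell$.

Section 2 sets up the problem and Section 3 collects two tools. The results are stated in Section 4 and discussed in Section 5, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2. Problem Statement

Given deterministic labels $y_i\in\{\pm1\}$, the training data are
$$x_i=y_i\mu+C^{1/2}z_i\in\mathbb R^p,\qquad i=1,\dots,n,$$
with independent $z_i\sim\mathcal N(0,I_p)$. The matrix $Z=[y_1z_1,\dots,y_nz_n]$ is standard Gaussian. Let $W_n=Z^{\sf T}:\mathbb R^p\to L^2_n$. The margins $y_ix_i^{\sf T}w$ are the entries of
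$$A_nw=\langle\mu,w\rangle 1+W_nC^{1/2}w.\tag{1}$$
For a convex loss $\ell$, the classifier follows the subgradient flow
$$\dot w_n(t)\in-\partial L_n(w_n(t)),\qquad w_n(0)=w_0,\qquad L_n(w)=\mathrm E[\ell(A_nw)].\tag{2}$$
The learning rate is absorbed into $t$. We study the misclassification rate on a new datum from either class, and the distribution of the normalized training margins:
$$R_n(t)=Q\left(\frac{\langle\mu,w_n(t)\rangle}{\|C^{1/2}w_n(t)\|}\right),\qquad M_n(t)=\operatorname{law}\left(\frac{A_nw_n(t)}{\|C^{1/2}w_n(t)\|}\right).$$

The setting of Liao and Couillet (2018) is $C=I_p$ and $\ell(x)=(1-x)^2/2$. Their Theorem 1 states that $R_n(t)-Q(E/\sqrt V)\to0$ almost surely for each fixed $t$, where $E$ and $V$ are explicit contour integrals depending on $t$.

## 3. Preliminaries

### 3.1. Convex gradient flows and proximal steps

Let $L\ge0$ be convex and lower semicontinuous on a Hilbert space, with $L(w_0)<\infty$. Its subgradient flow from $w_0$ exists and is unique (Brézis, 1973). For $t'\le t$ and all $v$, it satisfies
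$$\int_{t'}^t\|\dot w\|^2=L(w(t'))-L(w(t)),\tag{3}$$
$$\|w(t)-v\|^2-\|w(t')-v\|^2\le2(t-t')\big(L(v)-L(w(t))\big).\tag{4}$$

For a partition $0=t_0<\dots<t_k$ with steps $\tau_j$, the *proximal scheme* is
$$z^0=w_0,\qquad z^j=\arg\min_z\{\tau_jL(z)+\tfrac12\|z-z^{j-1}\|^2\}.$$
Let $\Delta_jw$ and $\Delta_jz$ be the increments of the flow and of the scheme. Then
$$\|w(t_k)-z^k\|^2+\sum_{j\le k}\|\Delta_jw-\Delta_jz\|^2\le\sum_{j\le k}\|\Delta_jw\|^2.\tag{5}$$
Indeed, put $\epsilon_j=w(t_j)-z^j$. By (4) and $-\Delta_jz\in\tau_j\partial L(z^j)$,
$$2\langle\Delta_jw,\epsilon_j\rangle-\|\Delta_jw\|^2\le2\tau_j\big(L(z^j)-L(w(t_j))\big)\le2\langle\Delta_jz,\epsilon_j\rangle.$$
Thus $\|\epsilon_j\|^2-\|\epsilon_{j-1}\|^2+\|\epsilon_j-\epsilon_{j-1}\|^2\le\|\Delta_jw\|^2$, and summing gives (5). Estimates of this kind for variable steps are studied by Nochetto et al. (2000).

### 3.2. Gordon's inequality

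Let $v_a\in\mathbb R^p$ and $u_b\in\mathbb R^n$ be Euclidean unit vectors depending continuously on indices in compact metric spaces, and let $\Psi$ be continuous. For independent standard Gaussian $Z,\xi,g$ and real $x$, Gordon (1988) gives
$$\mathbb P\Big(\min_a\max_b\{v_a^{\sf T}Zu_b+\Psi(a,b)\}<x\Big)\le2\,\mathbb P\Big(\min_a\max_b\{\xi^{\sf T}v_a+g^{\sf T}u_b+\Psi(a,b)\}\le x\Big).\tag{6}$$

## 4. Generalization and Training Performance at All Times

**Assumption 1 (Growth Rate).** As $n\to\infty$, $p/n\to c\in(0,\infty)$, and the spectrum of $C$ stays in a compact subset of $(0,\infty)$. There are finite measures $\nu$ and $\pi\neq0$ such that $\frac1p\operatorname{tr}f(C)\to\int f\,d\nu$ and $\mu^{\sf T}f(C)\mu\to\int f\,d\pi$ for all continuous $f$.

**Assumption 2 (Initialization).** The vector $w_0$ is independent of the data. Its entries are $\sigma/\sqrt p$ times i.i.d. copies of a fixed variable with mean zero, variance one and finite fourth moment, where $\sigma\ge0$.

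**Assumption 3 (Loss).** The function $\ell:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with $\ell'(0)<0$. Moreover, $\log(1+\ell(x))=o(x^2)$ as $|x|\to\infty$.

For convex losses, the condition at $0$ is equivalent to classification calibration (Bartlett et al., 2006). The square, logistic, exponential, hinge, squared hinge, Huber and polynomially tailed losses are all allowed.

**The limiting flow.** Consider the Hilbert space
$$H=L^2(\pi)\oplus\bigoplus_{k\ge0}L^2(\nu),$$
on which $C$ acts as multiplication by the variable. In $H$, let $\mu$ be the constant $1$ of $L^2(\pi)$, and let $w_0$ be the constant $\sigma$ of the summand $k=0$.

Let $G:H\to L^2_\infty:=L^2(\Omega)$ be an isonormal Gaussian process, that is, a linear isometry onto a space of centered Gaussian variables. We take the $\sigma$-field of $\Omega$ to be generated by $G$, and write $\mathrm E$ for expectation on $\Omega$. Fix an orthonormal basis of $L^2(\Omega)$ indexed by $k\ge1$. Let $J:L^2(\Omega)\to H$ be the isometry that sends its $k$-th element to the constant $1$ of the $k$-th summand. Set
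$$W_\infty=G+\sqrt c\,J^*.\tag{7}$$

The formulas of Section 2 now define $A_\infty$, $L_\infty$, $w_\infty(t)$, $R_\infty(t)$ and $M_\infty(t)$, none of which depends on the data. The flow is well defined: $L_\infty$ is convex and lower semicontinuous, and it is finite at $w_0$ because $A_\infty w_0$ is Gaussian.

Formula (7) is an operator form of the familiar splitting into a Gaussian field and an Onsager correction, as in Yang (2020). Hilbert-space limits of training also appear in Chizat et al. (2024) and Chaintron et al. (2026).

**The threshold.** Let $s^2=\int\lambda^{-1}\pi(d\lambda)$, let $g_0,g_1$ be independent standard Gaussians, and for an interval $I$ put
$$Y_{m,\beta}=m(s+g_0)+\beta g_1,\qquad c(I)=\inf_{m\in\mathbb R,\ \beta>0}\frac{\mathrm E[\operatorname{dist}(Y_{m,\beta},I)^2]}{\beta^2}.\tag{8}$$
Let $I_\ell=[0,\infty)$ if $\ell$ is nonincreasing. Otherwise let $I_\ell=\arg\min\ell$, a compact subinterval of $(0,\infty)$. Define $c_\ell=c(I_\ell)$. For the square loss, $c_\ell=1$. For nonincreasing losses, $c_\ell$ is the known separability threshold (Deng et al., 2022; Mignacco et al., 2020b).

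### 4.1. Generalization performance

**Theorem 1 (Generalization Performance).** *Let Assumptions 1–3 hold. Then $w_\infty(t)=0$ for at most one $t$. With probability one, for every closed set $\mathcal T\subset[0,\infty)$ not containing such an instant,*
$$\sup_{t\in\mathcal T}|R_n(t)-R_\infty(t)|\to0.$$
*If $\sigma=0$, the exceptional instant is $t=0$. If $\sigma>0$, there is no exceptional instant, and one may take $\mathcal T=[0,\infty)$, in each of the following cases:*

1. *$\ell'$ is Lipschitz, and $c$ is arbitrary;*
2. *$\ell$ is nonincreasing and $c>c_\ell$.*

In particular, for the logistic and square losses with random initialization, the convergence is uniform on the whole half-line for every $c$, including $c=c_\ell$.

### 4.2. Training performance

**Theorem 2 (Training Performance).** *In the setting of Theorem 1, with probability one,*
$$\sup_{t\in\mathcal T}d_W\big(M_n(t),M_\infty(t)\big)\to0.$$

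For $c>c_\ell$, both theorems rest on the following estimate. It has no analogue for general convex flows in a Hilbert space, whose bounded trajectories can have infinite length. See Gupta et al. (2021) for path-length bounds under other hypotheses.

**Theorem 3 (Length of the Trajectory).** *Under Assumptions 1–3, if $c>c_\ell$, there is a constant $K$ such that*
$$\int_0^T\|\dot w_\infty(t)\|\,dt\le K\big(1+\|w_\infty(T)\|\big)\qquad\text{for all }T>0.$$

## 5. Discussions

**Remark 1 (Early Stopping).** Theorem 1 gives $R_n(T_n)-R_\infty(T_n)\to0$ for any times $T_n\in\mathcal T$, however they depend on the data and however fast they grow. It also gives $\inf_{\mathcal T}R_n\to\inf_{\mathcal T}R_\infty$. Thus no time scale diverging with $n$ hides a better classifier than the limiting curve predicts.

### 5.1. As $t\to\infty$: exchange of limits

Suppose that $\lim_tR_n(t)$ exists for all large $n$. By uniform convergence, $\lim_tR_\infty(t)$ then exists, and
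$$\lim_{n\to\infty}\lim_{t\to\infty}R_n(t)=\lim_{t\to\infty}R_\infty(t).$$
For the logistic loss on separable data, the flow converges in direction to the maximum-margin classifier (Soudry et al., 2018; Lyu and Li, 2020). Hence, for $c>c_\ell$, the mean-field learning curve converges to the limiting test error of that classifier. Theorem 1 itself does not require convergence in direction.

For $c\le c_\ell$, the proof shows that $R_\infty(t)$ always converges. The limit is determined by the problem
$$L_*=\inf_{(m,\beta,h)\in\mathcal K}\mathrm E[\ell(h)],\qquad\mathcal K=\{(m,\beta,h):\ \|h-Y_{m,\beta}\|\le\sqrt c\,\beta\},\tag{9}$$
where $h\in L^2(g_0,g_1)$. It equals $Q(sm/\sqrt{m^2+\beta^2})$, evaluated at a minimizer or, if there is none, at the unique recession direction of the problem.

### 5.2. Special case of the square loss

Let $C=I_p$, $\ell(x)=(1-x)^2/2$ and $\sigma>0$. By uniqueness of limits, $R_\infty(t)$ is the quantity $Q(E/\sqrt V)$ of Liao and Couillet. Their formula therefore holds uniformly on $[0,\infty)$, even at $c=1$, where the smallest eigenvalue of the sample covariance tends to zero.

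As a check, for $c<1$ the problem (9) is solved by $m=s/(1+s^2)$ and $\beta^2=c/((1-c)(1+s^2))$. The limiting error is then $Q(s^2\sqrt{1-c}/\sqrt{s^2+c})$, which is their least-squares value.

## 6. Conclusion

For convex classification losses on a Gaussian mixture, one deterministic curve describes the whole of training, on both sides of the fitting threshold and at the threshold itself.

The result is qualitative: unlike the fixed-horizon theorem of Bosch (2026), it gives no rate in $n$. It also assumes Gaussian data with a common covariance. Outside the two cases listed in Theorem 1, we have not decided whether the exceptional instant can occur when $\sigma>0$. Time-uniform rates and non-Gaussian data are natural next questions.

---

# Supplementary Material

## A. Proofs

We subtract a constant so that $\inf\ell=0$. Constants $K$ may change from line to line but never depend on $n$ or on time. The phrase "for large $n$" includes $n=\infty$ unless $n$ is said to be finite.

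Almost surely, $\|W_n\|$, $\|A_n\|$, $\|w_0\|$ and $L_n(w_0)$ are at most $K$ for large $n$. Also, for every polynomial $q$, the quantities $\langle a,q(C^{1/2})b\rangle$ with $a,b\in\{\mu,w_0\}$ converge to their values in $H$. These facts follow from Borel–Cantelli and the following observations:

- The operator norm of a Gaussian matrix satisfies the usual exponential tail bound.
- Linear forms in $w_0$, and off-diagonal parts of quadratic forms, have fourth moments $O(n^{-2})$.
- The diagonal parts have summable deviation probabilities by the Fuk–Nagaev inequality, since the squared entries have finite variance.
- Given $w_0$, the value $L_n(w_0)$ is an average of i.i.d. variables with all moments bounded, by Assumption 3.

### A.1. Finite programs

A *program* is a finite list of weight vectors and sample vectors, starting from $\mu$, $w_0$ and $1$. Each new vector is obtained from earlier ones in one of three ways:

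- as a linear combination;
- by applying $C^{1/2}$, $W_n$ or $W_n^*$;
- by applying a Lipschitz function $\vartheta:\mathbb R\to\mathbb R$ to a sample vector.

A program can be run at any $n\le\infty$. Programs with the same list of operations *converge* if their coefficients converge and their functions are uniformly Lipschitz and converge pointwise.

**Lemma 1.** *Almost surely, the following holds for every convergent sequence of programs $P_n\to P$. The inner products of the weight vectors of $P_n$, run at size $n$, converge to those of $P$ run at size $\infty$. The joint law of the sample vectors converges in $d_W$.*

Since converging coefficients are allowed, programs may also use $A_n$ and $A_n^*$.

*Proof.* We use the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011).

First fix one program. We inductively construct orthonormal families $e_i\in H$ and $f_j\in L^2(\Omega)$, orthonormal counterparts $\hat e_i\in\mathbb R^p$ and $\hat f_j\in L^2_n$, and vectors $\hat g_i\sim\mathcal N(0,I_n)$ and $\hat\xi_j\sim\mathcal N(0,I_p/p)$. These Gaussian vectors are independent of each other and of $w_0$. The *past* consists of $w_0$, all these finite-dimensional vectors, and all $W_n\hat e_i$ and $W_n^*\hat f_j$. We maintain three properties.

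(a) At size $\infty$, each sample vector, each $f_j$ and each $W_\infty e_i$ is a Lipschitz function of $(Ge_i)_i$. Its counterpart is within $o(1)$ in norm of its *surrogate*, the same function applied entrywise to $(\hat g_i)_i$.

(b) At size $\infty$, each weight vector, each $e_i$ and each $W_\infty^*f_j$ is a finite sum of terms $q(C^{1/2})a$, with $q$ a polynomial and $a\in\{\mu,w_0,Jf_1,Jf_2,\dots\}$. Its counterpart is within $o(1)$ of its surrogate, obtained by replacing $Jf_j$ with $\hat\xi_j$.

(c) Given the past, the compression of $Z$ to the orthogonal complements of the $\hat e_i$ and of the $\hat f_j$ is standard Gaussian.

Properties (a) and (b) imply the asserted convergence by the law of large numbers. It is almost sure because the Gaussian functionals involved have all moments. Only the operations $W_n$ and $W_n^*$ need to be checked.

Suppose that $W$ is applied to $v$. If the limit of $v$ lies in the span of the $e_i$, linearity and $\|W_n\|\le K$ suffice. Otherwise, Gram–Schmidt gives a new unit vector $e$. Applied to the surrogate of $v$, it gives a counterpart $\hat e$ that is measurable with respect to the past. By (c), after adding auxiliary independent Gaussians,
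$$W_n\hat e=\hat g-\sum_j\langle\hat f_j,\hat g\rangle\hat f_j+\sum_j\langle W_n^*\hat f_j,\hat e\rangle\hat f_j,$$
where $\hat g\sim\mathcal N(0,I_n)$ is independent of the past. The first sum is $o(1)$. The coefficients of the second tend to $\langle f_j,W_\infty e\rangle=\sqrt c\langle f_j,J^*e\rangle$, because $Ge$ is independent of $f_j$. By (b), $J^*e$ lies in the span of the $f_j$. So $W_n\hat e$ matches $Ge+\sqrt cJ^*e$, as (a) requires.

In the same way, for a new unit sample vector $f$,
$$W_n^*\hat f=\sqrt{p/n}\,\hat\xi+\sum_i\langle W_n\hat e_i,\hat f\rangle\hat e_i+o(1).$$
The coefficients tend to $\langle Ge_i,f\rangle$, because $J^*e_i\perp f$. By (a), $G^*f=\sum_i\langle Ge_i,f\rangle e_i$. So $W_n^*\hat f$ matches $G^*f+\sqrt cJf$. Both steps preserve (c), which completes the induction.

Now intersect the resulting events over a countable dense family of programs, with rational coefficients and rational piecewise linear functions. Given $P_n\to P$, choose $P'$ in this family close to $P$, keeping the Lipschitz constants bounded. By induction along the list, the upper limit of the distance between the vectors of $P_n$ and $P'$ at size $n$ is at most
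$$K\Big(\sum|\text{differences of coefficients of }P,P'|+\sum\|(\vartheta-\vartheta')(h')\|\Big).$$
Here $h'$ is the argument of $\vartheta'$ in $P'$ at size $\infty$. The same bound holds at size $\infty$. It tends to zero as $P'\to P$, by induction and dominated convergence. ∎

### A.2. Attainable margins

Let $s_n=\|C^{-1/2}\mu\|\to s$ and $e=C^{-1/2}\mu/s_n$. Write $C^{1/2}w=me+\beta v$, with $v\perp e$ a unit vector and $\beta\ge0$. Then
$$A_nw=m(s_n+W_ne)+\beta W_nv.$$
For finite $n$, the vector $\hat g_0=W_ne$ is independent of the restriction of $W_n$ to $e^\perp$, and we apply (6) conditionally on it. In the comparison problems we write $\hat Y=m(s_n+\hat g_0)+\beta g$. The estimates on these problems fail with summable probabilities.

The first lemma is a version of the outer bound of Montanari and Zhou (2022).

**Lemma 2.** *Almost surely there are $\delta_n\to0$, with $\delta_\infty=0$, such that every $w$ with $\|C^{1/2}w\|=1$ satisfies*
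$$d_W(\operatorname{law}A_nw,\operatorname{law}Y_{m,\beta})\le\sqrt c\,\beta+\delta_n.$$

*Proof.* For $n=\infty$, use $J^*e=0$ and $\|J^*v\|\le1$.

For finite $n$, since $\|A_n\|\le K$, a finite net reduces the claim to a fixed $(m,\beta)$ with $\beta>0$. Given $\delta>0$, let $D$ be the compact set of $h\in L^2_n$ with $\|h\|\le K$ and $d_W(\operatorname{law}h,\operatorname{law}Y_{m,\beta})\ge\sqrt c\beta+\delta$. We may assume that $D$ is nonempty. The comparison problem in (6) for
$$\min_{v,\ h\in D}\ \max_{\|u\|=1}\langle u,m(s_n+\hat g_0)+\beta W_nv-h\rangle$$
has value $\min_{h\in D}\|\hat Y-h\|-\beta\|\xi\|/\sqrt n\ge\delta-o(1)$. So, eventually, no such $A_nw$ belongs to $D$. ∎

**Lemma 3.** *Let $\chi=\chi(g_0,g_1)$ take values in a compact interval $I$, with $\|\chi-Y_{m,\beta}\|<\sqrt c\beta$, and let $a>\mathrm E[\ell(\chi)]$. There are $\kappa,r>0$ such that, almost surely for large $n$, every $\zeta\in L^2_n$ with $\|\zeta\|\le\kappa$ can be written as*
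$$\zeta=h-A_nw,\qquad\|w\|\le r,\qquad h\in I\text{ pointwise},\qquad\mathrm E[\ell(h)]\le a.$$

*Proof.* Let $D$ be the bounded closed convex set of such $h$, and let $S_D(u)=\sup_{h\in D}\langle u,h\rangle$. By separation, it suffices to show that $S_D(u)+r\|A_n^*u\|\ge\kappa$ for all unit $u$.

Take $2\kappa=\sqrt c\beta-\|\chi-Y_{m,\beta}\|$ and $r=\sup_n\|C^{-1/2}\|\sqrt{m^2+\beta^2}$. The quantity to be bounded is at least
$$\sup_v\{S_D(u)-\langle u,m(s_n+W_ne)+\beta W_nv\rangle\}.$$
For $n=\infty$, choose $v=-Ju$ and $h=\chi(Ge,Gv)\in D$. Since $W_\infty v=Gv-\sqrt c\,u$, the expression is at least $2\kappa$.

For finite $n$, apply (6) to its minimum over $u$. With high probability $\chi(\hat g_0,g)\in D$, so the comparison problem has value at least
$$\beta\|\xi\|/\sqrt n-\|\chi(\hat g_0,g)-\hat Y\|=2\kappa-o(1).\qquad∎$$

If $I$ is compact and $c>c(I)$, we may take for $\chi$ the projection of a suitable $Y_{m,\beta}$ onto $I$. This gives
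$$\kappa\|u\|\le\mathrm E\big[\max_{x\in I}xu\big]+r\|A_n^*u\|\qquad\text{for all }u\in L^2_n.\tag{10}$$
Scaling $(m,\beta)$ towards zero shows that $c([-1,1])=0$ and $c([0,1])=c([0,\infty))$. So (10) always holds for $I=[-1,1]$. If $c>c([0,\infty))$, we also have, for large $n$,
$$\|u\|\le K\|A_n^*u\|\ \text{ for all }u\le0,\qquad A_n\bar v\ge1\ \text{ for some }\bar v\text{ with }\|\bar v\|\le K.\tag{11}$$
The second statement comes from Lemma 3 with $I=[0,1]$ and $\zeta=-\kappa1$.

### A.3. Proximal steps and bounded times

For $w\in\mathbb R^p$ and $w'\in H$, define
$$d(w,w')=|\langle\mu,w\rangle-\langle\mu,w'\rangle|+\big|\|w\|-\|w'\|\big|+\big|\|C^{1/2}w\|-\|C^{1/2}w'\|\big|+d_W(\operatorname{law}A_nw,\operatorname{law}A_\infty w').$$
This quantity is positively homogeneous in the pair and $K$-Lipschitz in each argument. The convergence statements of Theorems 1 and 2 hold on any set of times on which
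$$d(w_n(t),w_\infty(t))\big/\|w_\infty(t)\|\to0\quad\text{uniformly}.\tag{12}$$

We use two classes of convex functions $\varphi:\mathbb R\to[0,\infty)$:

(i) the functions $\tau\ell$ with $0\le\tau\le1$;

(ii) when $c>c([0,\infty))$, all nonincreasing $\varphi$ with $|\varphi'_+(1)|\le1$.

State evolution for finitely many implicit updates is studied by Celentano et al. (2025). What we need is uniformity over these classes.

**Lemma 4.** *Fix $k$ and one of the two classes. For $b\in[0,1]$ and $\varphi_1,\dots,\varphi_k$ in the class, let*
$$z_n^0=bw_0,\qquad z_n^j=\arg\min_z\{\mathrm E[\varphi_j(A_nz)]+\tfrac12\|z-z_n^{j-1}\|^2\}.$$
*Almost surely, uniformly in $b,\varphi_1,\dots,\varphi_k$ and $i,j\le k$,*
$$d(z_n^j,z_\infty^j)\to0,\qquad\|z_n^i-z_n^j\|-\|z_\infty^i-z_\infty^j\|\to0.$$

*Proof.* Consider one step from a bounded point $a$, for large $n$. Let $\varphi^\varepsilon$ be the Moreau envelope of $\varphi$, so that $0\le\varphi^\varepsilon\uparrow\varphi$ as $\varepsilon\downarrow0$. Its derivative $\vartheta^\varepsilon$ is $1/\varepsilon$-Lipschitz and satisfies
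$$\vartheta^\varepsilon(x)\in\partial\varphi(x-\varepsilon\vartheta^\varepsilon(x)),\qquad|\vartheta^\varepsilon(x)|\le|\varphi'_+(x)|.$$
Let $z_\varepsilon$ be the step with $\varphi^\varepsilon$ in place of $\varphi$, and put $u_\varepsilon=\vartheta^\varepsilon(A_nz_\varepsilon)$. Then $a-z_\varepsilon=A_n^*u_\varepsilon$.

We claim that $\|z_\varepsilon\|+\|u_\varepsilon\|\le K$, uniformly in $\varepsilon$ and $\varphi$.

In class (i), comparison with $z=0$ bounds $z_\varepsilon$. Convexity gives $\max_{|x|\le1}xu_\varepsilon\le\max\varphi(\pm1)+u_\varepsilon A_nz_\varepsilon$ pointwise. Hence (10) bounds $u_\varepsilon$.

In class (ii), $u_\varepsilon\le0$, and $|u_\varepsilon|\le1$ wherever $A_nz_\varepsilon>A_n\bar v$. Therefore
$$\langle z_\varepsilon-a,z_\varepsilon-\bar v\rangle=\langle|u_\varepsilon|,A_n(z_\varepsilon-\bar v)\rangle\le K\|z_\varepsilon-\bar v\|.$$
This bounds $z_\varepsilon$, and (11) then bounds $u_\varepsilon$. The claim is proved.

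Monotonicity of $\partial\varphi$ now gives
$$\|z_\varepsilon-z_\delta\|^2=-\langle u_\varepsilon-u_\delta,A_n(z_\varepsilon-z_\delta)\rangle\le-\langle u_\varepsilon-u_\delta,\varepsilon u_\varepsilon-\delta u_\delta\rangle\le K(\varepsilon+\delta).$$
So $z_\delta$ converges as $\delta\to0$, and by monotone convergence its limit is the exact step. Thus $z_\varepsilon$ is within $K\sqrt\varepsilon$ of that step.

The smoothed objective is 1-strongly convex and has a $(1+K/\varepsilon)$-Lipschitz gradient. A number of gradient steps independent of $n$ and $\varphi$ therefore computes $z_\varepsilon$ to accuracy $\varepsilon$. Proximal maps are nonexpansive, so the whole scheme is within $K_k\sqrt\varepsilon$ of a program whose list of operations depends only on $k$ and $\varepsilon$.

The parameters of this program are $b$ and the $\vartheta_j^\varepsilon$. These functions are $1/\varepsilon$-Lipschitz and uniformly bounded at $1$, so every sequence of such programs has a convergent subsequence. Lemma 1 thus applies uniformly. Letting $\varepsilon\to0$ finishes the proof. ∎

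**Lemma 5.** *Almost surely, for all $T,t,t'\ge0$,*
$$\sup_{\tau\le T}d(w_n(\tau),w_\infty(\tau))\to0,\qquad\|w_n(t)-w_n(t')\|\to\|w_\infty(t)-w_\infty(t')\|.$$

*Proof.* On a partition of mesh $\delta\le1$, (3) gives $\sum_j\|\Delta_jw_n\|^2\le\delta L_n(w_0)\le K\delta$. Pointwise convergence follows from (5) and Lemma 4 for class (i), on letting $\delta\to0$. It is locally uniform because (3) also gives $\|w_n(t)-w_n(t')\|^2\le K|t-t'|$. ∎

### A.4. The loss value and the exceptional instant

The set $\mathcal K$ in (9) is a closed convex cone. Call a triple *strictly feasible* if its constraint holds strictly.

A high enough truncation $\chi$ of $Y_{1,1}$ gives a strictly feasible triple with $\mathrm E[\chi]>0$. Since $\mathrm E[\ell(\varepsilon\chi)]=\ell(0)+\varepsilon\ell'(0)\mathrm E[\chi]+o(\varepsilon)$, we have $L_*<\ell(0)$.

Taking convex combinations with this triple and then truncating shows that $L_*$ is approached by strictly feasible triples with bounded $h$. Lemma 3 with $\zeta=0$ turns each of these into a bounded weight vector with nearly the same loss. By (4), for every $\varepsilon>0$ and all large $n$,
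$$L_n(w_n(t))\le L_*+\varepsilon+K_\varepsilon/t\qquad\text{for all }t>0.\tag{13}$$
Also $L_n(w)\ge\ell(0)-K\|w\|$. Hence $\|w_n(t)\|$ is bounded away from zero when $n$ and $t$ are large.

If $w_\infty$ vanished at two times, (4) would make $0$ a minimizer of $L_\infty$, contradicting (13). So it vanishes at most once, and by continuity
$$\inf_{t\in\mathcal T}\|w_\infty(t)\|>0.\tag{14}$$
With Lemma 5, this proves (12) on every bounded part of $\mathcal T$.

For finite $n$, the chain rule for subdifferentials gives, for almost every $t$,
$$\dot w_n=-A_n^*u(t),\qquad u(t)\in\partial\ell(h(t))\text{ entrywise},\qquad h(t)=A_nw_n(t),\tag{15}$$
with $u$ measurable.

Now let $\sigma>0$ and suppose that $w_\infty(t_0)=0$. Then $t_0>0$ and $\|w_n(t_0)\|\to0$. Any unit vector depending only on the data is asymptotically orthogonal to $w_0$, in probability. We derive a contradiction in both cases of Theorem 1.

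1. Let $\ell'$ be Lipschitz. Run the flow backwards from $0$ for time $t_0$, reaching a point $v_n$ that depends only on the data. By Grönwall's inequality, $\|v_n-w_0\|\le e^{Kt_0}\|w_n(t_0)\|\to0$. This contradicts asymptotic orthogonality, since $\|w_0\|\to\sigma$.

2. Let $\ell$ be nonincreasing and $c>c_\ell$. Take $\bar v$ of least norm in (11), so that it depends only on the data. By (15),
$$\langle\bar v,w_n(t_0)-w_0\rangle\ge|\ell'(0)|\int_0^{t_0}\mathrm E[1_{h(t)<0}]\,dt.$$
The left side tends to zero in probability. The right side has positive lower limit by Lemma 5 and Fatou's lemma, because $A_\infty w_\infty(t)$ tends to a nondegenerate Gaussian as $t\to0$.

It remains to treat large times.

### A.5. Proofs of Theorems 1 and 2 for $c\le c_\ell$

Let $I_\infty=[0,\infty)$ if $\ell$ is nonincreasing, and $I_\infty=\{0\}$ otherwise. Let $\mathcal S\subset\mathcal K$ consist of the positive multiples of minimizers of (9) and of the *recession directions*, that is, the nonzero triples in $\mathcal K$ with $h\in I_\infty$ almost surely. Since $L_*<\ell(0)$, every element of $\mathcal S$ has $(m,\beta)\ne0$.

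**Lemma 6.** *If $c\le c_\ell$, no element of $\mathcal S$ is strictly feasible, and any two elements are positive multiples of each other.*

*Proof.* For a strictly feasible minimizer, $h$ is a local, hence global, minimizer of $\mathrm E[\ell(\cdot)]$ on $L^2$. Then $h\in I_\ell$ almost surely, which forces $c>c_\ell$. A strictly feasible recession direction also forces $c>c_\ell$, because $\operatorname{dist}(aY,I_\ell)/a\to\operatorname{dist}(Y,I_\infty)$ in $L^2$ as $a\to\infty$. This proves the first claim.

Take $(m,\beta,h)\in\mathcal S$, and put $Y=Y_{m,\beta}$ and $\eta=h-Y$. By Jensen's inequality, $(m,\beta,\mathrm E[h|Y])\in\mathcal S$. The first claim gives $\|\mathrm E[\eta|Y]\|=\|\eta\|$, so $\eta$ is a function of $Y$.

We show that $\eta$ is not constant. If it were, $h$ would be a nondegenerate Gaussian, so after scaling the triple would be a minimizer. There are two cases.

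- If $\beta=0$, let $m'=m\cos\theta$, $\beta'=|m|\sin\theta$ and $h'=Y_{m',\beta'}+ms(1-\cos\theta)$. Then $h'$ has the law of $h$. For small $\theta>0$ this is a strictly feasible minimizer, a contradiction.
- If $\beta>0$, the constant $\eta$ is nonzero. Since $\ell$ is not affine, the functions $1$ and $\ell'(h)$ are linearly independent on $\{|h|\le a\}$ for large $a$. Choose a bounded $\zeta$ supported there with $\eta\,\mathrm E[\zeta]<0$ and $\mathrm E[\ell'(h)\zeta]<0$. For small $\varepsilon>0$, the function $h+\varepsilon\zeta$ is feasible and has smaller loss, a contradiction.

So $\eta$ is a nonconstant function of $Y$. In particular, $\beta>0$.

The set $\mathcal S$ is closed under addition: the minimizers form a convex set, and adding a recession direction does not increase the loss. For two elements of $\mathcal S$ we thus have
$$\|\eta+\eta'\|=\sqrt c(\beta+\beta')=\|\eta\|+\|\eta'\|,$$
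so $\eta/\beta=\eta'/\beta'$. If $(m,\beta)$ and $(m',\beta')$ were not proportional, $(Y,Y')$ would have a positive density on $\mathbb R^2$. A nonconstant function of $Y$ could then not equal a function of $Y'$. Hence the pairs are proportional, and so are the triples. ∎

Let $n_k\to\infty$, with $n_k=\infty$ allowed, and let $t_k\to\infty$. Put $w_k=w_{n_k}(t_k)$ and $r_k=\|C^{1/2}w_k\|$. Along a subsequence, $r_k\to r\in(0,\infty]$ and the parameters of $w_k/r_k$ converge to some $(m,\beta)$ with $m^2+\beta^2=1$.

By Lemma 2 and the monotone coupling, there are $h_k\in L^2(g_0,g_1)$, with the law of $A_{n_k}w_k/r_k$, such that
$$\|h_k-Y_{m,\beta}\|\le\sqrt c\beta+o(1).$$
Along a further subsequence, $h_k$ converges weakly to some $h$, and $(m,\beta,h)\in\mathcal K$. By (13), $\limsup\mathrm E[\ell(r_kh_k)]\le L_*$.

If $r<\infty$, weak lower semicontinuity shows that $r\cdot(m,\beta,h)$ is a minimizer. If $r=\infty$, the bound $\operatorname{dist}(x,I_\infty)\le K(1+\ell(x))$ gives $\mathrm E[\operatorname{dist}(h_k,I_\infty)]\to0$, so $h\in I_\infty$ almost surely.

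In both cases, $(m,\beta,h)$ is the unique element of $\mathcal S$ with $m^2+\beta^2=1$. Its constraint is an equality, so the weak convergence of $h_k$ is strong. Therefore $R_{n_k}(t_k)\to Q(sm)$ and $M_{n_k}(t_k)\to\operatorname{law}(h)$ in $d_W$, with limits that do not depend on the sequence.

By Section A.4, a failure of uniform convergence would have to occur along some $(n_k,t_k)$ with $t_k\to\infty$. Applying the above to $(n_k,t_k)$ and to $(\infty,t_k)$ rules this out. ∎

### A.6. Proof of Theorem 3

Let $c>c_\ell$ and fix $T>0$. We define a scale $B$ as follows.

- In the *monotone case*, where $\ell$ is nonincreasing, $B=\min\{b\ge1:\ T|\ell'_+(b)|\le b\}$.
- In the *nonmonotone case*, $B$ is a fixed point of $I_\ell$.

Constants do not depend on $T$. For finite $n$, let $\mathcal E_n$ be the event that $\|A_n\|,\|w_0\|,L_n(w_0)\le K$ and that the conclusion of Lemma 3 holds, with $I=[0,1]$ or $I=I_\ell$ respectively. Almost surely, $\mathcal E_n$ holds for all large $n$. We use the notation of (15) and write $w=w_n$. Let $w^{(i)}$ be the flow from $w_0$ with the $i$-th term of $L_n$ deleted.

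**Step 1: a priori bounds.** We claim that on $\mathcal E_n$, for almost every $t\le T$,
$$\|w(t)\|+\|w^{(i)}(t)\|\le KB,\qquad\|u(t)\|\le K\|\dot w(t)\|.\tag{16}$$

In the monotone case, $u\le0$, and $|u|\le B/T$ wherever $h>BA_n\bar v$. Hence
$$\tfrac12\tfrac{d}{dt}\|w-B\bar v\|^2=\langle|u|,A_n(w-B\bar v)\rangle\le K(B/T)\|w-B\bar v\|.$$
The same holds for $w^{(i)}$, which proves the first bound. The second is (11).

In the nonmonotone case, Lemma 3 gives a bounded common minimizer of all the terms of $L_n$, so (4) bounds the flows. Since $xu\le hu$ for $x\in I_\ell$, (10) gives $\kappa\|u\|\le(\|w\|+r)\|\dot w\|$.

In the monotone case we also have, for every partition of $[0,T]$,
$$\sum_j\|\Delta_jw\|^2\le KB^2,\qquad B\le K(1+\|w(T)\|).\tag{17}$$
To see this, let $U_j=\int_{t_{j-1}}^{t_j}|u|\,dt\ge0$ and $U=\sum_jU_j$. By positivity and (11),
$$\sum_j\|\Delta_jw\|^2\le K\sum_j\|U_j\|^2\le K\|U\|^2\le K\|w(T)-w_0\|^2,$$
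which proves the first bound.

For the second, we may assume $B>1$. Minimality of $B$ gives $T|\ell'_+(x)|\ge B$ for all $x<B$, so $T|u(t)|\ge B-|h(t)|$ pointwise. Averaging over time and samples gives
$$B\le\|U\|+\sup_{t\le T}\|h(t)\|\le K(1+\|U\|)\le K(1+\|w(T)\|).$$

**Step 2: the length controls the tails of the margins.** Take $n$ so large that $\mathbb P(\mathcal E_n)\ge1/2$. In Steps 2 and 3, $\mathbb E$ and the norms $|\cdot|_q$ refer to the data and initialization conditioned on $\mathcal E_n$, together with an independent uniform index $i$. Put
$$\omega(t)=(\mathbb E\|\dot w(t)\|^2)^{1/2},\qquad\Lambda=\int_0^T\omega\,dt,\qquad\Gamma=\sup_{t\le T}|h(t)-B|_3.$$
By (3), $\Lambda$ is finite.

We use a leave-one-out comparison, in the spirit of El Karoui (2018). Let $g_i(t)=y_ix_i^{\sf T}w^{(i)}(t)$. Before conditioning on $\mathcal E_n$, this variable is Gaussian given $w^{(i)}(t)$, with mean and standard deviation bounded by $K\|w^{(i)}(t)\|$. Since $\mathcal E_n\subset\{\|w^{(i)}(t)\|\le KB\}$, we obtain $|g(t)|_6\le KB$.

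Let $N_i(t)=n\|w(t)-w^{(i)}(t)\|^2$. The bound $\|A_n\|\le K$ gives $|h_i-g_i|\le K\sqrt{N_i}$. By monotonicity of the subgradients of the terms common to both flows,
$$\tfrac12\dot N_i\le-u_i(h_i-g_i)\le|u_i|(B+|g_i|)+(B/T)|h_i-g_i|.$$
The last inequality holds because either $u_i(h_i-B)\ge0$, or we are in the monotone case with $h_i>B$, where $|u_i|\le B/T$.

Integrating and absorbing the square root, we find that $N_i^*=\sup_{t\le T}N_i(t)$ satisfies
$$N_i^*\le KB^2+4\int_0^T|u_i|(B+|g_i|)\,dt.$$
The inequalities of Minkowski and Hölder, with $\frac23=\frac12+\frac16$, and (16) give $|N^*|_{3/2}\le KB^2+KB\Lambda$. Consequently,
$$\Gamma\le KB+K\sqrt{B\Lambda}.\tag{18}$$

**Step 3: the tails control the length.** We prove an averaged inequality of Kurdyka–Łojasiewicz type; see Bolte et al. (2010) for the link between such inequalities and length.

Let $\psi=|\ell'|$, defined almost everywhere. Let $D=(-\infty,B)$ in the monotone case, and $D=\mathbb R$ otherwise. Let $P_t(x)$ be the probability that $x$ lies strictly between $h_i(t)$ and $B$. For $x\in D$, this event implies $|u_i(t)|\ge\psi(x)$. By (16) and Markov's inequality,
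$$\psi(x)^2P_t(x)\le K\omega(t)^2,\qquad P_t(x)\le\bar P(x):=\min\{1,\Gamma^3/|x-B|^3\}.$$

Integrating $\ell'$ from $B$ gives $\mathbb E L_n(w(t))\le\ell(B)+\int_D\psi P_t\,dx$. A supporting line at $B$, with (16), gives $\mathbb E L_n(w(T))\ge\ell(B)-KB^2/T$. Hence, by (3), for almost every $t$,
$$\int_t^T\omega^2\le\Phi(\omega(t)),\qquad\Phi(\lambda):=\frac{KB^2}T+\int_D\min\Big\{\frac{K\lambda^2}{\psi(x)},\ \psi(x)\bar P(x)\Big\}dx,$$
where the integrand is zero when $\psi(x)=0$.

The function $\Phi$ is nondecreasing. Letting $t$ decrease to the essential infimum of the set $\{\omega\le\lambda\}$, within that set, gives $\int_0^T\omega^21_{\omega\le\lambda}\,dt\le\Phi(\lambda)$. The times at which $\omega\le B/T$ contribute at most $B$ to $\Lambda$. At the other times we write $\omega=\omega^2\int_\omega^\infty\lambda^{-2}d\lambda$. This yields
$$\Lambda\le B+\int_{B/T}^\infty\frac{\Phi(\lambda)}{\lambda^2}\,d\lambda.$$
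The loss now drops out, because for $\psi>0$,
$$\int_0^\infty\min\Big\{\frac K\psi,\frac{\psi\bar P}{\lambda^2}\Big\}d\lambda=2\sqrt{K\bar P}.$$
Since $\int_{\mathbb R}\sqrt{\bar P}\,dx=6\Gamma$, we obtain $\Lambda\le K(B+\Gamma)$. Together with (18), this gives $\Lambda\le KB$.

**Step 4: passage to the limit.** For a fixed partition of $[0,T]$, the expectation of $1_{\mathcal E_n}\sum_j\|\Delta_jw_n\|$ is at most $KB$. Lemma 5 and Fatou's lemma give $\sum_j\|\Delta_jw_\infty\|\le KB$. Taking the supremum over partitions, and passing to the limit in (17), we get
$$\int_0^T\|\dot w_\infty\|\,dt\le KB,\qquad B\le K(1+\|w_\infty(T)\|).\tag{19}$$
In the nonmonotone case the second bound is trivial, as $B$ is constant. ∎

### A.7. Proofs of Theorems 1 and 2 for $c>c_\ell$

**Nonmonotone case.** By (19), $w_\infty$ has finite total length, so it converges strongly. Since $\min L_\infty=0$, (4) and lower semicontinuity show that its limit has zero loss. Put $\delta_n(T)=\|\operatorname{dist}(A_nw_n(T),I_\ell)\|$. Then $\delta_\infty(T)\to0$ as $T\to\infty$, and $\delta_n(T)\to\delta_\infty(T)$ for each $T$ by Lemma 5.

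We now use the error-bound argument of Robinson (1975). Write $A_nw_n(T)=h+\zeta$, with $h\in I_\ell$ pointwise and $\|\zeta\|=\delta=\delta_n(T)$. If $\delta=0$, the flow has stopped. Otherwise, Lemma 3 gives $\kappa\zeta/\delta=h'-A_nv$, with $h'\in I_\ell$ and $\|v\|\le r$. The point
$$\frac{\kappa w_n(T)+\delta v}{\kappa+\delta}$$
has margins $(\kappa h+\delta h')/(\kappa+\delta)\in I_\ell$. It therefore minimizes $L_n$, and it lies within $K\delta$ of $w_n(T)$. By (4), for large $n$,
$$\sup_{t\ge T}\|w_n(t)-w_n(T)\|\le K\delta_n(T).$$
With Lemma 5, this gives $\sup_{t\ge0}d(w_n(t),w_\infty(t))\to0$. By (14), (12) holds on $\mathcal T$.

**Monotone case.** Fix an integer $k$. Constants below depend on neither $k$ nor $T$. For each $T>0$, use (19) to partition $[0,T]$ into $k$ intervals, on each of which $w_\infty$ has length at most $KB/k$. Let $z_n^j$ be the proximal scheme for $L_n$ on this partition.

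At size $\infty$ we have $\sum_j\|\Delta_jw_\infty\|^2\le KB^2/k$. So (5) gives
$$\|w_\infty(T)-z_\infty^k\|^2+\sum_j\|\Delta_jz_\infty\|^2\le KB^2/k.$$

The rescaled scheme $z_n^j/B$ is that of Lemma 4, with $b=1/B$ and $\varphi_j(x)=\tau_j\ell(Bx)/B^2$. These functions belong to class (ii), because
$$|(\varphi_j)'_+(1)|=\tau_j|\ell'_+(B)|/B\le1.$$
Hence, almost surely, there is an $n_0(k)$, *independent of $T$*, such that for $n\ge n_0(k)$,
$$d(z_n^k,z_\infty^k)\le B/k,\qquad\sum_j\|\Delta_jz_n\|^2\le KB^2/k.$$

Now apply (5) at size $n$ and expand the squares. By Cauchy–Schwarz and (17),
$$\|w_n(T)-z_n^k\|^2\le2\sum_j\langle\Delta_jw_n,\Delta_jz_n\rangle\le KB^2/\sqrt k.$$
Combining these bounds, we get $d(w_n(T),w_\infty(T))\le KBk^{-1/4}$ for all $T>0$ and all $n\ge n_0(k)$.

By (19) and (14), $B\le K_{\mathcal T}\|w_\infty(T)\|$ for $T\in\mathcal T$. Since $k$ is arbitrary, (12) holds on $\mathcal T$. This completes the proofs of Theorems 1 and 2. ∎
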